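# How Wide Must the Belt Be? Sufficient and Generative Dimension in Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belted Engression compresses the covariates to a sufficient predictor and generates the response from that predictor. For measurable maps the two steps are always compatible. We show that for continuous maps they are not, and we determine the gap exactly. Consider a regular conditional law of $Y\in\mathbb R^r$ given $X\in\mathbb R^p$ that has a continuous generator and a smooth $d$-dimensional sufficient predictor. The belt width needed for continuous generation is, in the worst case, $d$ when $\min(d,r)=1$ and $\min(p,d+r)$ otherwise. For the upper bound it suffices to append one frozen draw of the response to the sufficient predictor. The lower bound holds against every continuous belt and every noise distribution. Thus covariates that are irrelevant to the response can be indispensable to its generator. In our extremal models, the best generator built on the true sufficient predictor with Lipschitz constant $\Lambda$ has excess energy risk of exact order $\Lambda^{-4}$.

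*Keywords:* Energy Score; Generative Model; Random Continuous Maps; Sufficient Dimension Reduction; Topological Obstruction.

## 1 Introduction

Engression (Shen and Meinshausen, 2025) represents the law of $Y$ given $X=x$ as the law of $g^*(x,\eta)$, where $\eta$ is simulation noise. Sufficient dimension reduction (SDR; Li, 2018) seeks a map $s^*$ into $\mathbb R^d$ such that this law depends on $x$ only through $s^*(x)$. Tan, Li and Xue (2026) combine the two in Belted Engression, which fits a generator $h(s(x),\eta)$ with a narrow *belt* $s$. Their Proposition 1 shows that SDR is equivalent to the existence of such a factorization.

That equivalence concerns measurable maps. Their convergence rates need regular maps, as do those of Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) for Engression. Tan, Li and Xue therefore assume a regular pair $(s^*,h^*)$, and their Proposition 5 deduces a regular unbelted generator. We ask about the converse.

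*If a conditional law has a smooth generator and a smooth $d$-dimensional sufficient predictor, can it be generated continuously through a belt of width $d$? If not, how wide must the belt be?*

Sufficiency concerns the law at each $x$ separately. A generator also couples these laws: each noise value gives a function of $x$ that must stay in the conditional supports. When the supports have holes, such a function can be forced to vary along directions in which the law is constant. Our contributions are as follows.

- **A smooth factorization theorem.** A sufficient belt carries a smooth generator as soon as it carries one continuous point prediction of positive density (Theorem 1). Hence width $d+r$ always suffices, and width $d$ suffices when $d=1$ or $r=1$ (Theorem 2).
- **A matching lower bound.** For all $d,r\ge2$ and $p>d$, width $\min(p,d+r)$ can be necessary (Theorem 3). This occurs with linear sufficient predictors, and also with uniformly distributed covariates. If the response has separated modes, no compression at all may be possible, even for $d=r=2$ and arbitrarily large $p$ (Proposition 1).
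- **The price of a narrow belt.** In the extremal models, every narrower belt has a risk floor that is polynomial in the Lipschitz constant, and the exponent is exactly $4$ for the true sufficient predictor (Theorem 4).

Section 2 fixes notation. Section 3 constructs the factorization, and Section 4 gives the lower bounds. Section 5 concludes. The theorems are proved in the Supplementary Materials that follow.

## 2 Preliminaries

Let $K\subseteq[0,1]^p$ be the support of $X$, and let $\mu_x$ be the law of $Y\in\mathbb R^r$ given $X=x$. We call a map $s$ on $K$ *sufficient* if $s(x)=s(x')$ implies $\mu_x=\mu_{x'}$.

**Belted pairs.** A *belted pair of width $k$* consists of a continuous map $s:K\to\mathbb R^k$ and a map $h:\mathbb R^k\times\Omega_\eta\to\mathbb R^r$ that is continuous in its first argument and measurable in its second. The noise space and the law of $\eta$ are arbitrary. This covers belted ReLU networks of any size, with noise injected into any layers after the belt.

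Write $\hat\mu_x$ for the law of $h(s(x),\eta)$. The pair is *exact* if $\hat\mu_x=\mu_x$ for $P_X$-almost every $x$. It is *smooth* if $\eta$ is uniform on an open cube and both $s$ and $h$ are $C^\infty$. The *generative dimension* $d_{\rm gen}$ is the least width of an exact pair.

**The energy loss.** For a pair with finite first moments, the excess energy risk is $\mathcal E(s,h)=\frac12\mathbb E\,D_e^2(\mu_X,\hat\mu_X)$. The squared energy distance satisfies (Székely and Rizzo, 2013)
$$
D_e^2(P,Q)=-\iint\|y-y'\|\,d(P-Q)(y)\,d(P-Q)(y')=c_r\int\frac{|\varphi_P(\omega)-\varphi_Q(\omega)|^2}{\|\omega\|^{r+1}}\,d\omega, \tag{1}
$$
where $\varphi_P$ is the characteristic function of $P$ and $c_r>0$.

## 3 Methodology

### 3.1 From One Prediction to a Generator

**Assumption 1.** The law $\mu_x$ has a density $\pi(y\mid x)$ that is jointly continuous on $\mathbb R^r\times K$, and $\{y:\pi(y\mid x)>0\}$ is connected for every $x\in K$.

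The positivity sets may have holes, and their topology may change with $x$.

**Theorem 1 (One prediction suffices).** *Suppose Assumption 1 holds. Let $s:K\to\mathbb R^k$ be continuous and sufficient. Suppose a continuous map $\phi:s(K)\to\mathbb R^r$ satisfies $\pi(\phi(s(x))\mid x)>0$ for all $x\in K$. Then there is a $C^\infty$ map $h:\mathbb R^k\times(0,1)^{2r+1}\to\mathbb R^r$ such that, for uniform $\eta$, $h(s(x),\eta)\sim\mu_x$ for every $x\in K$.*

**Remark 1 (Comparison with random-map representations).** Representing a kernel by random continuous or smooth maps is a classical problem; see Blumenthal and Corson (1970), Kifer (1986), Quas (1991), and Jost, Kell and Rodrigues (2015). Their sufficient conditions rest on full support in a fixed space or on convexity-type hypotheses. Theorem 1 allows arbitrary connected positivity sets. That literature also keeps the conditioning variable fixed, whereas below we optimize over all continuous compressions of it.

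### 3.2 The Augmented Belt

**Assumption 2.** There is a sufficient $C^\infty$ map $s^*:\mathbb R^p\to\mathbb R^d$, with $1\le d<p$.

**Assumption 3.** There is a continuous $g^*:K\times[0,1]^q\to\mathbb R^r$ with $g^*(x,\eta)\sim\mu_x$ for uniform $\eta$. For some noise value $e_0$, $\pi(g^*(x,e_0)\mid x)>0$ for all $x\in K$.

The sufficient predictor need not carry a prediction of positive density. The *augmented belt*
$$
x\mapsto\big(s^*(x),\,g^*(x,e_0)\big)\in\mathbb R^{d+r}
$$
carries one by construction. Define
$$
D(p,d,r)=\begin{cases}d,&\min(d,r)=1,\\ \min(p,d+r),&\min(d,r)\ge2.\end{cases}
$$

**Theorem 2 (Sufficient width).** *Under Assumptions 1–3 there is a smooth exact belted pair of width $D(p,d,r)$. If $\min(d,r)=1$, its belt can be $s^*$ itself.*

Theorems 1 and 2 are qualitative. The derivatives of $h$ may be unbounded near the boundary of the noise cube, so these theorems do not place $h$ in a fixed Hölder ball.

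## 4 Theoretical Properties

### 4.1 The Exact Worst-Case Width

The following example shows how an irrelevant covariate can be needed.

**Example 1.** Let $X=(z,t)$, where $z\in\mathbb C$ has $|z|\le2$, and $t$ is an angle that equals $\arg z$ whenever $|z|\ge1$. Let $\lambda$ be smooth, with $\lambda=1$ on $|z|\le1$ and $\lambda=0$ on $|z|=2$. Set $Y=\exp\{i(t+2\pi\lambda(z)\eta)\}$, with $\eta$ uniform on $[0,1]$. The generator is smooth, and the law depends on $z$ alone. Yet a continuous generator based on $z$ alone would, for almost every noise value, map the disc into the circle with degree one on the boundary. No such map exists. $\square$

This excludes one belt. The next theorem excludes every belt narrower than that of Theorem 2.

**Theorem 3 (Necessary width).** *Let $d,r\ge2$, $p>d$ and $\beta>0$. There is a law satisfying Assumptions 1–3, in which $X$ has a Lebesgue density and $g^*$ is $\beta$-Hölder on $[0,1]^{p+q}$ for some $q$, such that*
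$$
d_{\rm gen}=\min(p,d+r).
$$
*Either of the following can be arranged in addition.*

*(i) If $p\ge d+2$, then $s^*(x)=(x_1,\dots,x_d)$ and $X$ is uniform on a connected finite union of boxes.*

*(ii) If $d\ge3$, then $X$ is uniform on $[0,1]^p$.*

**Corollary 1.** *For all $p>d\ge1$ and $r\ge1$, the largest value of $d_{\rm gen}$ under Assumptions 1–3 is $D(p,d,r)$. The same value results if only smooth pairs are allowed.*

**Remark 2 (Comparison with Tan, Li and Xue, 2026).** Take $d=2$ and $4\le p\le r+2$ in Theorem 3(i). The response depends on two coordinates of $X$. The SDR, boundedness and Engression-smoothness conditions of that paper (its Assumptions 1, 2 and 6) all hold. Its Assumption 3, on the regularity of the pair, nevertheless fails for every belt of every width below $p$. This contradicts none of its theorems, but it shows that their scope is not determined by SDR and smoothness. The restriction concerns multivariate responses, such as images.

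**Remark 3 (Comparison with other continuity obstructions).** Dym, Lawrence and Siegel (2024) show that several group actions have no continuous choice of orbit representative, an obstruction of the kind in Example 1. Jenkinson Alvarez (2026, Proposition 27) gives a Borsuk–Ulam gap between pointwise and continuous bottleneck widths for a deterministic task. In Theorem 3 a smooth lossless summary of dimension $d$ exists. The obstruction arises only from the need to sample.

### 4.2 Excess Risk of a Narrow Belt

For $\Lambda\ge1$, call a pair *$\Lambda$-stable* if $x\mapsto h(s(x),e)$ is $\Lambda$-Lipschitz on $K$ for every $e$. No regularity in the noise is required.

**Theorem 4 (The price of compression).** *For the law of Theorem 3(i), there are constants $c,C,\Lambda_0>0$ such that an exact $\Lambda_0$-stable pair of width $\min(p,d+r)$ exists and the following hold.*

1. *Every $\Lambda$-stable pair of smaller width has $\mathcal E(s,h)\ge c\Lambda^{-2p}$.*
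2. *For $\Lambda\ge\Lambda_0$,*
$$
c\Lambda^{-4}\le\inf\{\mathcal E(s^*,h):(s^*,h)\text{ is }\Lambda\text{-stable}\}\le C\Lambda^{-4}.
$$
3. *If independent $N(0,\sigma^2I_r)$ noise is added to $Y$, every exact $\Lambda$-stable pair of width below $\min(p,d+r)$ has $\Lambda\ge c\exp(c/\sigma^2)$.*

Part 3 shows that the obstruction does not depend on exact zeros of the density. After Gaussian smoothing, Theorem 1 gives an exact pair of width $d$, but every such pair is exponentially unstable. The unbelted generator keeps its Lipschitz constant.

**Remark 4 (Comparison with Lipschitz barriers for multimodal targets).** Salmona et al. (2022) and Tam et al. (2026) bound from below the steepness of a generator in its *noise*, using separation within a single target law. Theorem 4 concerns steepness in the *covariates*. Every conditional support is connected, and the barrier is created by compression.

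### 4.3 The Role of Assumption 1

Without connectedness, no bound in terms of $d$ and $r$ is possible.

**Proposition 1 (Separated modes).** *For every $p\ge4$ there is a law with $r=2$, a jointly continuous density and sufficient predictor $(x_1,x_2)$, for which $d_{\rm gen}=p$. It is an equal mixture of $p-2$ laws, each with a $C^\infty$ generator on a closed cube.*

Without a density, the smooth conclusion of Theorem 2 can fail even for $d=r=1$.

**Example 2.** Let $X$ be uniform on the cube, let $x_0$ be its centre, and let $Y=(X-x_0)^\top\xi$ with $\xi\sim N(0,I_p)$. Then $\|x-x_0\|^2$ is sufficient. Suppose $(s,h)$ is exact and that $s$ and each $h(\cdot,e)$ are differentiable. By continuity, exactness holds at every $x$, so $h(s(x_0),\eta)=0$ almost surely. If $Ds(x_0)v=0$, then $h(s(x_0+tv),\eta)/t\to0$ almost surely. This ratio has law $N(0,\|v\|^2)$, so $v=0$. The width is therefore at least $p$. $\square$

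## 5 Conclusion

A continuous belt must determine the conditional law and also provide a continuous way of entering its support. The second task is free when the predictor or the response is scalar. Otherwise it can cost $r$ further coordinates, and under our assumptions never more.

Three questions remain open. We do not know the worst-case width for uniform covariates when $d=2$, or the sharp exponent in Theorem 4(1). We also do not know when the augmented belt admits a generator with uniform Hölder bounds, which is what would transfer the existing convergence rates to it.

## Supplementary Materials

### S.1 Proofs of Theorems 1 and 2

In the setting of Theorem 1, let $W=s(K)$ and define $R(s(x),y)=\pi(y\mid x)$. Compactness of $K$ makes $R$ continuous on $W\times\mathbb R^r$. Positivity along the graph of $\phi$ survives small uniform perturbations, so we may take $\phi$ to be a polynomial.

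Let $\xi$ be the difference of two independent uniform vectors on $(0,1)^r$. Its density is $\prod_i(1-|y_i|)_+$. A *state* is a pair $a=(y,b)\in\mathbb R^r\times(0,\infty)$, and $\kappa_a$ denotes the density of $y+b\xi$. Let $A_w$ be the set of states with $y+b[-1,1]^r\subset\{R(w,\cdot)>0\}$. It is open. It is also connected, since one can shrink $b$ and then move $y$. By compactness there is $b_0>0$ such that $a_0(w)=(\phi(w),b_0)\in A_w$ for all $w\in W$.

**Lemma S.1.** *Let $Q$ be continuous on $W\times\mathbb R^r$, with each $Q(w,\cdot)$ a probability density having the same positivity set as $R(w,\cdot)$. There is a smooth state-valued map $\gamma$ on $\mathbb R^k\times[0,1]$, equal to $a_0(w)$ for $u$ near $0$ and $1$, such that*
$$
\Gamma(w,\cdot):=\int_0^1\kappa_{\gamma(w,u)}\,du\le5Q(w,\cdot)\qquad(w\in W).
$$

*Proof.* **Local paths.** Fix $w_0\in W$. Choose a finite union $L$ of closed cubes inside $\{Q(w_0,\cdot)>0\}$ with mass above $3/4$. Since $\sum_{y\in b\mathbb Z^r}b^r\kappa_{(y,b)}\equiv1$, for small $b$ the function
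$$
\sum_{y\in b\mathbb Z^r\cap L}b^rQ(w_0,y)\,\kappa_{(y,b)}
$$
is at most $\frac32Q(w_0,\cdot)$ and has mass above $3/4$. Normalizing gives states $a_l\in A_{w_0}$ and probabilities $p_l$ with $\sum_lp_l\kappa_{a_l}\le2Q(w_0,\cdot)$.

Take a smooth path $c:[0,1]\to A_{w_0}$ that starts at $a_0(w_0)$ and visits every $a_l$. By compactness, $\kappa_{c(t)}\le M_0Q(w_0,\cdot)$, with $M_0$ depending only on the trace of the path. Reparametrize it smoothly so that it rests at $a_l$ for time at most $p_l$ and the remaining time is at most $1/(2M_0)$. Then $\int_0^1\kappa_{c(t)}dt\le\frac52Q(w_0,\cdot)$.

Put $c_w=c+a_0(w)-a_0(w_0)$. For $w\in W$ near $w_0$, all the kernels involved are supported in a compact set on which $Q(w,\cdot)$ is bounded below. By continuity, on a neighbourhood of $w_0$ in $W$,
$$
\int_0^1\kappa_{c_w(t)}\,dt\le3Q(w,\cdot),\qquad \kappa_{c_w(t)}\le MQ(w,\cdot)\ \text{ for all }t. \tag{2}
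$$
Finitely many such neighbourhoods cover $W$, so we may use a common $M\ge1$. Choose $\ell>0$ such that the part of $W$ in any cube of side $\ell$ lies in one of them.

**Gluing.** We use staggered grids, as in Kolmogorov (1957). Fix an integer $N\ge kM$. For $i=1,\dots,N$, let grid $i$ be the cubical grid of side $\ell$ shifted by $(i\ell/N)(1,\dots,1)$. Assign to each cube that meets $W$ a family $c_w$ satisfying (2) on its part of $W$. To every other cube assign $c_w\equiv a_0(w)$.

Let $\chi_i:\mathbb R^k\to[0,1]$ be smooth, zero near the walls of grid $i$, and one at distance at least $\ell/(3N)$ from them. Each coordinate of $w$ is that close to the walls of at most one grid. Hence $\chi_i(w)<1$ for at most $k$ indices.

Let $\tau:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1-|2u-1|$ outside a set of measure at most $1/M$. Define
$$
\gamma_i(w,u)=c_w\big(\chi_i(w)\tau(u)\big),
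$$
using the family assigned to the cube of grid $i$ that contains $w$. This map is smooth, because it equals $a_0(w)$ near the walls. The tent map preserves the uniform law, so by (2), $\int_0^1\kappa_{\gamma_i(w,u)}du\le4Q(w,\cdot)$ when $\chi_i(w)=1$. For the other indices the integral is at most $MQ(w,\cdot)$. Concatenating the $N$ loops with equal durations gives $\Gamma\le(4+kM/N)Q\le5Q$. $\square$

*Proof of Theorem 1.* Put $Q_0=R$. Apply Lemma S.1 to $Q_j$ to obtain $\gamma^{(j)}$ and $\Gamma_j$, and set $Q_{j+1}=(10Q_j-\Gamma_j)/9$. This is a continuous family of probability densities lying between $\frac59Q_j$ and $\frac{10}9Q_j$, so the recursion continues. For every $w\in W$,
$$
R(w,\cdot)=\sum_{j\ge0}\tfrac1{10}\big(\tfrac9{10}\big)^j\,\Gamma_j(w,\cdot)\quad\text{in }L^1.
$$
Run the loops $\gamma^{(j)}$ on consecutive intervals of lengths $\frac1{10}(\frac9{10})^j$. The result is a smooth state-valued map $(y(w,u),b(w,u))$ on $\mathbb R^k\times(0,1)$. The generator $h=y(w,u)+b(w,u)\xi$ uses $2r+1$ uniform variables and has density $R(w,\cdot)$. $\square$

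*Proof of Theorem 2.* Approximate $g^*(\cdot,e_0)$ by a polynomial $\psi$ with $\pi(\psi(x)\mid x)>0$ on $K$. Theorem 1 applies to the belt $(s^*,\psi)$ and to the identity belt. This gives widths $d+r$ and $p$. It remains to find $\phi$ on $W=s^*(K)$ when $r=1$ or $d=1$. Near each point of $W$, some constant is a valid choice.

If $r=1$, the positivity sets are intervals, so a partition of unity combines these constants.

If $d=1$, choose $t_0<\dots<t_N$ with $W\subset(t_0,t_N)$, and points $y_i$ with $R(w,y_i)>0$ on $W\cap[t_{i-1},t_i]$. If $t_i\in W$, join $y_i$ to $y_{i+1}$ by a path in $\{R(t_i,\cdot)>0\}$. This path also has positive density for all $w\in W$ near $t_i$. If $t_i\notin W$, use any path. Let $\phi$ traverse the path in a sufficiently short interval around $t_i$, and keep it constant between these intervals. $\square$

### S.2 The Extremal Laws

We first show that a random map can forget its starting point exactly. The proof uses the method of Moser (1965), which Quas (1991) applied to Markov kernels.

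**Lemma S.2.** *Let $V\subset\mathbb R^m$ be open and connected, let $V_0$ be open with compact closure in $V$, and let $\ell\ge1$. For some $q$ there is a $C^\ell$ map $G$ from $[0,1]\times V_0\times[0,1]^q$ into a compact subset of $V$ with the following properties: $G(0,v,\cdot)=v$, and the law of $G(1,v,\eta)$ is absolutely continuous and does not depend on $v$.*

*Proof.* Choose a compact connected smooth domain $\{b\ge0\}\subset V$, with $0$ a regular value of $b$ and $b>0$ on $\overline{V_0}$. Then $M=\{(v,t):t^2=b(v)\}$ is a closed connected manifold. Give it normalized volume.

Let $\zeta\in\mathbb R^{m+1}$ be a small multiple of a sum of independent centred uniform vectors. With enough summands its density is $C^{\ell'}$, for any prescribed $\ell'$. Let $\Pi_w$ be the projection onto $T_wM$, and consider the step $w\mapsto\exp_w(\lambda\Pi_w\zeta)$. Keep $\|\zeta\|$ below the injectivity radius. At $\lambda=1$ the step then has a $C^{\ell'}$ transition density that is positive near the diagonal. Composing sufficiently many independent steps gives a smooth random map $S_\lambda$ with $S_0(w)=w$, such that $S_1(w)$ has a strictly positive density $f_w$, jointly $C^{\ell'}$.

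Solve $\Delta u_w=f_w-1$. Let $\Phi^w_\lambda$ be the flow of the field $\nabla u_w/\{(1-\lambda)f_w+\lambda\}$. By the continuity equation, $\Phi_\lambda^w$ carries $f_w$ to $(1-\lambda)f_w+\lambda$. Hence $\Phi_1^w(S_1(w))$ is uniform on $M$. For large $\ell'$, elliptic regularity makes the flow jointly $C^\ell$. Take $w=(v,\sqrt{b(v)})$, and let $G$ be the first $m$ coordinates of $\Phi^w_\lambda(S_\lambda(w))$. $\square$

For Theorem 3 put $m=\min(r,p-d)$. For Proposition 1 put $d=r=2$ and $m=p-2$. In both cases we must show that $d_{\rm gen}\ge d+m$.

**Step 1: the skeleton.** Let $\mathbb T=\mathbb R/\mathbb Z$. If $m\ge2$, let
$$
F=T_1\cup T_2,\qquad T_l=\{t\in\mathbb T^m:t_l=0\}.
$$
Thus $F$ is a figure eight times $\mathbb T^{m-2}$. If $m=1$, let $F=\mathbb T$. The coordinate circles $F_1,\dots,F_m$ lie in $F$ and generate $H_1(F)$.

For $z\in\mathbb R^2$, let $\rho(z)$ be the distance to the segment $[0,m]\times\{0\}$. Let $\omega:\mathbb R\to F$ be smooth, zero near the integers and outside $[0,m]$, and such that it traverses $F_j$ once on $[j-1,j]$. Put $\theta(z)=\omega(z_1)$ if $z_2>0$, and $\theta(z)=0$ otherwise. Then $\theta$ is smooth where $\rho>0$. With $I_j=\{j\}\times[-5,0]$, define the connected compact set
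$$
\Sigma=\big(\{\rho\le1\}\times F\big)\ \cup\ \bigcup_{j=1}^m(I_j\times F_j)\ \cup\ \{(z,\theta(z)):1\le\rho(z)\le7\}.
$$
We call its three parts the *core*, the *tubes* and the *sheet*.

**Step 2: randomization outside the core.** Choose smooth $[0,1]$-valued functions as follows.

- $\lambda_0=1$ on $\{\rho\le3\}$, and $\lambda_0=0$ on $\{\rho\ge4\}$.
- For $1\le j\le m$, $\lambda_j=1$ near $\{j\}\times[-5,-3]$, with support in $(j-\frac12,j+\frac12)\times(-6,-2)$.
- $\chi(z)=0$ for $z_2\le2$, and $\chi(z)=1$ for $z_2\ge3$.

Let $\nu:\mathbb T\to\mathbb T$ be smooth, of degree one, and zero near $0$. We apply it coordinatewise. On a small neighbourhood $\mathcal U$ of $\Sigma$ in $\mathbb R^2\times\mathbb T^m$, and with $U$ uniform on $[0,1]$, define
$$
\Theta=\nu\big(t+\chi(z)(\theta(z)-t)\big)+U\cdot(\lambda_1(z),\dots,\lambda_m(z)).
$$
Where $\chi\ne0$, the point $(z,t)$ is near the sheet, so $\theta(z)-t$ is a well-defined small vector in $\mathbb R^m$.

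The argument of $\nu$ is near $F$, so the first term lies in $F$. Where $\lambda_j\ne0$, $t$ is near $F_j$, so $\Theta\in F_j$. Hence $\Theta\in F$ always.

If $\rho(z)>3$, the law of $\Theta$ depends only on $z$. Indeed, if $\lambda_j(z)=1$ for some $j\ge1$, then $\Theta$ is uniform on $F_j$. Otherwise $(z,t)$ is near the sheet, and either $z_2\ge3$ or $\theta(z)=0$. In both cases the first term equals $\nu(\theta(z))$. We also record that
$$
\Theta\in F_j\ \text{ at }z=(j,-5),\qquad \Theta=\nu(\theta(z))\ \text{ on }\{\rho=7\}, \tag{3}
$$
and that $\lambda_0=0$ at all these points.

**Step 3: Euclidean coordinates.** Suppose $m\ge2$. Repeated polar coordinates embed $\mathbb C\times\mathbb T^{m-2}$ as an open subset of $\mathbb R^m$. Composing with
$$
t\mapsto(e^{2\pi it_1}-e^{2\pi it_2},t_3,\dots,t_m)
$$
gives a smooth map $\iota:\mathbb T^m\to\mathbb R^m$ that is injective on $F$. A torus is a Euclidean neighbourhood retract, so $(\iota|_F)^{-1}$ extends continuously to a neighbourhood of $\iota(F)$. Smoothing the extension gives a bounded connected neighbourhood $V$ and a smooth $\alpha:V\to\mathbb T^m$, with $\alpha\circ\iota$ as close to the identity on $F$ as we wish. We require an error below $1/8$ in each coordinate, and $(z,\alpha(\iota(t)))\in\mathcal U$ for all $(z,t)\in\Sigma$.

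Identify $(z,t)\in\Sigma$ with $(z,\iota(t))\in\mathbb R^{2+m}$. The set $\mathcal U'=\{(z,v):(z,\alpha(v))\in\mathcal U\}$ is an open neighbourhood of $\Sigma$, and on it we evaluate $\Theta$ at $t=\alpha(v)$. If $m=1$, we instead embed $\mathbb R^2\times\mathbb T$ as an open subset of $\mathbb R^3$ and let $\mathcal U'$ be the image of $\mathcal U$.

**Step 4: randomization in the core.** For Theorem 3 with $m\ge2$, take $G$ from Lemma S.2 with $V_0\supset\iota(F)$ and $\ell\ge\beta+1$, and set
$$
Y_0=G\big(\lambda_0(z),\iota(\Theta),\eta'\big)\in\mathbb R^m. \tag{4}
$$
For $m=1$, and for Proposition 1, set
$$
Y_0=4J+\exp\{2\pi i(\Theta_J+\lambda_0(z)U')\}\in\mathbb C=\mathbb R^2, \tag{5}
$$
where $J$ is uniform on $\{1,\dots,m\}$ and $U'$ is uniform on $[0,1]$. All noise variables are independent. In both cases $Y_0$ has one fixed law on $\{\rho\le3\}$. By Step 2, its law depends only on $z$ throughout $\mathcal U$. Pad $Y_0$ with zeros to lie in $\mathbb R^r$.

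**Step 5: the model.** Choose $\epsilon>0$ such that $(z,\theta(z))\in\mathcal U$ for $1\le\rho\le7+\epsilon$. Let $K_0\subset\mathcal U'\cap\{\rho\le7+\epsilon\}$ be a connected finite union of axis-parallel cubes containing $\Sigma$. Let $X$ be uniform on $K=K_0\times[0,1]^{p-2-m}$, and call the first $d-2$ added coordinates $z_3,\dots,z_d$. Put $s^*=(z_1,\dots,z_d)$ and
$$
Y=Y_0+\delta\Big\{\xi+\Big(\sum_{i=1}^ds_i^*(X)\,(U'')^i\Big)(1,0,\dots,0)^\top\Big\}. \tag{6}
$$
Here $\xi$ is as in Section S.1, $U''$ is uniform on $[0,1]$, and $\delta>0$ is a small constant fixed in Section S.3. A cutoff extends the generator to an enclosing box. Rescaling and reordering coordinates makes that box $[0,1]^p$. This gives the model of (i) when $m\ge2$. When $m=1$, we extend $z_1,z_2$ smoothly from a compact neighbourhood of $K_0$.

For (ii), let $X$ be uniform on the whole box. Take a smooth cutoff $\chi_0$ of the first $2+m$ coordinates, supported in $K_0$ and equal to one near $\Sigma$; we choose $K_0$ to contain $\Sigma$ in its interior. Replace $s_3^*$ by $\chi_0z_3$ and $Y_0$ by $\chi_0z_3Y_0$, interpreted as zero outside $K_0$.

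In every version $s^*$ is sufficient, and the term $\delta\xi$ gives a jointly continuous density. Its positivity set is the support of $Y-\delta\xi$ plus the open cube $\delta(-1,1)^r$. Except in Proposition 1, that support is a continuous image of a noise cube, so Assumption 1 holds. Any noise value with $\xi=0$ serves as $e_0$. In every version, $x\mapsto\operatorname{supp}\mu_x$ is Lipschitz in the Hausdorff distance.

Finally, fix a closed ball $B\subset(1-\delta,1)^d$ of radius $b$. Fixing the last $p-d-m$ covariates, we regard $\Sigma\times[1-\delta,1]^{d-2}$, and hence $B\times F$, as subsets of $K$. From now on $z$ may denote $(z_1,\dots,z_d)$.

On $B\times F$ the law $\mu_z$ determines $z$. To see this, note that the increasing polynomial $u\mapsto\sum_iz_iu^i$ is the quantile function of the sum in (6). Convolution with a fixed compactly supported law is injective on compactly supported laws, because their characteristic functions are entire. In version (ii), one first reads $z_3$ from the variance of the second coordinate of $Y$.

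### S.3 Proofs of Theorem 3, Corollary 1 and Proposition 1

Call a continuous $\psi:K\to\mathbb R^r$ a *selection* if $\operatorname{dist}(\psi(x),\operatorname{supp}\mu_x)\le\delta$ for all $x$. Over $\Sigma\times[1-\delta,1]^{d-2}$, a selection is within $O(\delta)$ of the support of $Y_0$ in (4) or (5). For small $\delta$ we obtain a map $\Psi$ from this set into $\mathbb T^m$ as follows.

- Under (4), apply $\alpha$ to the first $m$ coordinates of one selection.
- Under (5), a selection stays near one of the $m$ circles, by connectedness. Given a selection $\psi_j$ near circle $j$ for each $j$, put $\Psi_j=\arg(\psi_j-4j)/2\pi$, using its first two coordinates.

By (3), we can fix $\delta$ so small that every such $\Psi$ satisfies
$$
|\Psi_i|<\tfrac14\ \text{ on }\{(j,-5)\}\times F_j\ \ (i\ne j),\qquad |\Psi_i-\nu(\theta_i)|<\tfrac14\ \text{ on the sheet at }\rho=7. \tag{7}
$$
Here $|\cdot|$ is the distance to $0$ in $\mathbb T$.

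**Lemma S.3 (Forced winding).** *Fix $z_3,\dots,z_d$. If $\Psi:\Sigma\to\mathbb T^m$ is continuous and satisfies (7), then on the core it is homotopic to $(z,t)\mapsto t$.*

*Proof.* Let $A_{ij}$ be the degree of $\Psi_i$ on $\{z\}\times F_j$ in the core. Sliding this loop down tube $j$ and using (7) gives $A_{ij}=0$ for $i\ne j$.

On the outer boundary of the sheet, traversed clockwise, $\Psi_i$ has degree one by (7). Shrink this loop through the sheet to $\rho=1$, and then contract its $z$-component within the convex set $\{\rho\le1\}$. It becomes the concatenation of $F_1,\dots,F_m$. Hence $\sum_jA_{ij}=1$, and $A$ is the identity matrix. Maps from a connected polyhedron to a torus are classified by their action on $H_1$, which proves the claim. $\square$

**Lemma S.4 (Dimension).** *Let $s:B\times F\to\mathbb R^k$ be continuous. Suppose there are continuous maps $f$ and $H$ on its image, into $\mathbb R^d$ and $\mathbb T^m$ respectively, such that $\|f(s(z,t))-z\|<b/2$ and $H\circ s$ is homotopic to $(z,t)\mapsto t$. Then $k\ge d+m$.*

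*Proof.* Extend $f$ to $\mathbb R^k$ and $H$ to an open neighbourhood $O$ of the image. The hypotheses survive small uniform perturbations of $f$ and $s$. We may therefore assume that $f$ is smooth, that $s$ is the restriction of a smooth map on $\mathbb R^d\times\mathbb T^m$, and that $s(B\times F)\subset O$.

Suppose $m\ge2$. By Sard's theorem, choose $z^\circ$ within $b/2$ of the centre of $B$ that is a regular value of $f$ and of the restrictions of $f\circ s$ to $B\times T_1$, $B\times T_2$ and $B\times\{0\}$. The set
$$
Z=\{(z,t)\in B\times F:f(s(z,t))=z^\circ\}
$$
avoids $\partial B\times F$. Thus $Z_l=Z\cap(B\times T_l)$ is a closed manifold of dimension $m-1$.

The map $z\mapsto f(s(z,0))$ has degree one at $z^\circ$, so $Z$ meets $B\times\{0\}$ in an odd number of points. Some connected component $C$ of $Z$ contains an odd number of them. Put $C_l=C\cap Z_l$, which is a union of components of $Z_l$. Regularity on $B\times\{0\}$ makes $0$ a regular value of the projection $C_l\to T_l$. This projection therefore has degree one modulo two, for both $l=1$ and $l=2$. Consequently
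$$
(H\circ s)_*[C_l]=[T_l]\in H_{m-1}(\mathbb T^m;\mathbb Z_2),\qquad l=1,2,
$$
and these two classes are linearly independent.

Since $C$ is connected, $s(C)$ lies in a single component $N$ of the manifold $f^{-1}(z^\circ)\cap O$, which has dimension $k-d$. Hence $H_{m-1}(N;\mathbb Z_2)$ has dimension at least two. For a connected manifold of dimension at most $m-1$, that group has dimension at most one. Thus $k-d\ge m$.

If $m=1$, apply the same argument with $F$ in place of both $T_l$. It gives $H_1(N;\mathbb Z_2)\ne0$, so $k-d\ge1$. $\square$

Let $d_{BL}$ be the bounded-Lipschitz metric on probability measures. The map $z\mapsto\mu_z$ is continuous and injective on the compact ball $B$. By Tietze's theorem, its inverse extends to a continuous $\mathbb R^d$-valued map $f_0$ on all probability measures. By compactness there is $\epsilon_0>0$ such that
$$
d_{BL}(\mu,\mu_z)<\epsilon_0\ \Longrightarrow\ \|f_0(\mu)-z\|<b/2\qquad(z\in B).
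$$
For any belted pair, $f(w)=f_0(\text{law of }h(w,\eta))$ is continuous. If $\Psi$ is built from selections of the form $h(s(\cdot),e)$, then $\Psi=H\circ s$ for a continuous $H$. Lemmas S.3 and S.4 therefore give the following criterion.

$(\ast)$ *If $d_{BL}(\hat\mu_x,\mu_x)<\epsilon_0$ on $K$, and the functions $h(s(\cdot),e)$ include a selection (one for each circle under (5)), then the width is at least $d+m$.*

*Proof of Theorem 3 and Proposition 1.* Let $(s,h)$ be exact. Both $\hat\mu_x$ and $\mu_x$ are weakly continuous, so they agree on all of $K$. Almost surely, $h(s(x),\eta)\in\operatorname{supp}\mu_x$ at every point of a countable dense subset of $K$. By continuity this then holds on $K$, so almost every noise value gives a selection. Under (5), each circle occurs with probability $1/m$. By $(\ast)$, the width is at least $d+m$. The generator (6) uses only $d+m$ covariates, so this width is attained. $\square$

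*Proof of Corollary 1.* Only the lower bound for $\min(d,r)=1$ remains. Take $X$ uniform on the cube, $s^*(x)=(x_1,\dots,x_d)$, and $Y_0=0$ in (6). The law determines $s^*(x)$, so an exact belt is injective on a $d$-dimensional cube. By invariance of domain, its width is at least $d$. $\square$

### S.4 Proof of Theorem 4

The generator (6) provides the exact $\Lambda_0$-stable pair. Constants below depend only on the model. Since $K$ is a finite union of boxes, a ball of radius $a\le1$ centred in $K$ has probability at least $ca^p$.

For a $\Lambda$-stable pair, put
$$
\Delta(x,e)=\operatorname{dist}\big(h(s(x),e),\operatorname{supp}\mu_x\big),\qquad \varpi=P\{\Delta(X,\eta)>\delta/2\}.
$$
The function $\Delta(\cdot,e)$ is $C\Lambda$-Lipschitz. If $h(s(\cdot),e)$ is not a selection, then $\Delta(\cdot,e)>\delta/2$ on a ball of radius $c/\Lambda$. Hence
$$
\text{if no noise value gives a selection, then }\varpi\ge c\Lambda^{-p}. \tag{8}
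$$

By (1) and the Cauchy–Schwarz inequality, every $u\in C_c^\infty(\mathbb R^r)$ satisfies
$$
\Big|\int u\,d(P-Q)\Big|\le C\|u\|_{H^{(r+1)/2}}\,D_e(P,Q). \tag{9}
$$
Mollify the indicator of the $\delta/4$-neighbourhood of $\operatorname{supp}\mu_x$ at radius $\delta/4$. The result takes values in $[0,1]$, equals one on the support, and vanishes beyond distance $\delta/2$. Its Sobolev norm is bounded uniformly in $x$. Applying (9) and averaging over $X$ gives
$$
\varpi^2\le C\,\mathcal E(s,h). \tag{10}
$$

**Part 1.** If no noise value gives a selection, combine (8) and (10). Otherwise $(\ast)$ yields a point with $d_{BL}(\hat\mu_x,\mu_x)\ge\epsilon_0$. By stability, this distance is at least $\epsilon_0/2$ on a ball of radius $c/\Lambda$.

On that ball, $D_e(\hat\mu_x,\mu_x)\ge c$. Indeed, if $D_e(P_n,\mu_{x_n})\to0$ and $x_n\to x$, then (9) forces $P_n\to\mu_x$ weakly, so $d_{BL}(P_n,\mu_{x_n})\to0$. Thus $\mathcal E(s,h)\ge c\Lambda^{-p}\ge c\Lambda^{-2p}$.

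**Part 2, lower bound.** Let $s=s^*$. Fix $e$ and $(z_3,\dots,z_d)\in[1-\delta,1]^{d-2}$. The function $h(s^*(\cdot),e)$ is constant on each fibre $\{z\}\times F$. By Lemma S.3, $\Delta>\delta$ at some point of this copy of $\Sigma$.

That point lies in a cube of $K_0$, and $\Delta$ depends only on $z$. Hence $\Delta>\delta/2$ on the part of the cube where $(z_1,z_2)$ is within $c/\Lambda$ of its value at that point. This part has volume at least $c\Lambda^{-2}$. Integrating over the remaining variables gives $\varpi\ge c\Lambda^{-2}$, and (10) gives the bound.

**Part 2, upper bound.** Write $\tilde g(z,t,\eta)$ for the generator (6) as a function of $t$ rather than $v$, and write $z'=(z_1,z_2)$. Let $\tau$ be additional noise, uniform on the disc of radius $1/2$ about the origin. For $\rho(z')\ge1$, put $\theta_\tau(z')=\theta(z')$. For $\rho(z')<1$ and $z'\ne\tau$, let $\theta_\tau(z')$ be the value of $\theta$ where the ray from $\tau$ through $z'$ meets $\{\rho=1\}$.

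On $\{\rho\le7+\epsilon\}\setminus\{\tau\}$ we have $(z',\theta_\tau(z'))\in\mathcal U$, and $\theta_\tau$ has local Lipschitz constant at most $C/\|z'-\tau\|$. For $L\ge1$ define
$$
h(z,\tau,\eta)=\min\{1,L\|z'-\tau\|\}\ \tilde g\big(z,\theta_\tau(z'),\eta\big),
$$
with value zero at $z'=\tau$. This map is $CL$-Lipschitz on the convex set $\{\rho\le7+\epsilon\}\times[0,1]^{d-2}$, and it extends to $\mathbb R^d$ by nearest-point projection.

Given $\tau$ with $\|z'-\tau\|\ge1/L$, its law is exactly $\mu_z$. The total variation error at each $z$ is therefore at most $4L^{-2}$. All outputs are bounded, so the first expression in (1) gives $\mathcal E\le CL^{-4}$. Take $L=\Lambda/C$.

**Part 3.** Gaussian convolution is injective, so the smoothed law still determines $z$ on $B$. An exact pair therefore supplies the map $f$ of Lemma S.4. If its width is below $d+m$, Lemmas S.3 and S.4 show that no noise value gives a selection for the original supports. By (8) and exactness,
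$$
c\Lambda^{-p}\le\varpi\le P\{\|N(0,\sigma^2I_r)\|>\delta/2\}\le Ce^{-c/\sigma^2}.
$$
Rearranging completes the proof. $\square$
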